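\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ev}{ev}

\begin{document}
\title{\LARGE\bf Uniformly Observable Attitude Estimation from Scalar Measurements Is Convex: A Global Complementary Filter with 34 States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper constructs a constant-gain attitude filter that accepts any number of scalar measurements, including a single one. The filter descends a convex extension of the squared output error on a fixed 34-dimensional affine space containing a copy of $\SO(3)$. For bounded sensing vectors and known angular velocity, it is uniformly globally exponentially stable, at every positive gain, if and only if the motion is uniformly observable on $\SO(3)$. The same condition is necessary for every consistent estimator with uniform exponential convergence and finite noise gain. If the motion is uniformly observable only up to at most five candidate attitudes, the filter converges exponentially to a convex combination of their lifts. This can fail for six candidates. With exact data the lifted error never increases. Among observers with this property, whose lifted distance depends only on the relative rotation angle, 34 is the least dimension that permits convergence on all uniformly observable motions. The main step is an algebraic error bound showing that observability survives convexification.
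\end{abstract}

\section{Introduction}

When complete vector measurements are available, attitude estimation is well understood. The complementary filter of \cite{mahony} corrects the integrated gyroscope signal with a constant gain and converges almost globally. Time-varying reference vectors are treated in \cite{trumpf}, and necessary and sufficient conditions for distinguishability are given in \cite{yi}. Global exponential stability can be obtained by letting the observer state leave $\SO(3)$ \cite{batista}.

Many sensors supply only a scalar $a^\top R^\top b$, where $R$ is the attitude and $a,b$ are known vectors. Single accelerometer axes, coarse Sun sensors and Doppler beams are examples. The squared error of a complete vector measurement is an affine function of the estimated rotation. The squared error of a scalar measurement is quadratic, and sums of such errors can have spurious local minima.

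Three designs address this setting. The Kalman--Bucy filter of Alnahhal et al.\ \cite{alnahhal} is global, but it requires observability of a linear system in $\R^9$, which is much stronger than observability of the attitude. A similar gap for other embedding-based observers is discussed in \cite{liu}. The Riccati observer of Melis et al.\ \cite{bias} needs only observability of the linearization and also estimates gyroscope bias, but its guarantee is local. Melis, Berkane, Mahony and Hamel \cite{source} recover a constant gain and a nonincreasing error on $\SO(3)$. Their result is almost global when three independent inertial vectors are sensed along common, persistently exciting body directions. For two scalars it requires an alignment condition and an initial error below $\pi/2$. These works leave open whether a constant gain, a monotone error and global convergence can be had together, for arbitrary scalar sensors, under no more excitation than the problem itself requires.

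This paper shows that they can. The observer evolves on the affine hull of the second moments of the attitude. Quadratic growth of the output error on $\SO(3)$ is shown to imply quadratic growth of a convex cost on this whole space (Theorem~\ref{th:convex}). This yields global exponential convergence and robustness to noise, even when the data leave up to five candidates (Theorem~\ref{th:filter}). It also yields a necessary and sufficient stability condition (Theorem~\ref{th:iff}). The space has dimension 34 whatever the sensors and however weak the excitation. This dimension is minimal among monotone observers with an angle-dependent lifted distance (Theorem~\ref{th:minimal}).

The lift itself is that of the standard semidefinite relaxation for rotation estimation \cite{briales,brynte}. This relaxation is not tight in general \cite{brynte}, and low-noise guarantees such as \cite{cifuentes} need additional regularity. For exact data its optimal value is trivially zero. An observer needs more, namely a description of all minimizers and a growth bound around them. Positivity is used to discard complex solutions in \cite{lasserre}, and for recovery by semidefinite feasibility in \cite{demanet}. The closest algebraic work is Blekherman's analysis of quartics in four variables \cite{blekherman}, from which we take the use of Cayley--Bacharach relations and signature counts. That analysis concerns functionals that are nonnegative on all squares. Exponential convergence requires Lemma~\ref{lem:algebra}, which assumes nonnegativity only on squares that vanish at the solutions.

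\section{Preliminary Material}

\subsection{Notation}
Euclidean and Frobenius norms are written $|\cdot|$, and $\langle A,B\rangle:=\tr(A^\top B)$. The operator $\vect$ stacks columns, $\otimes$ is the Kronecker product, and $[v]_\times u=v\times u$. The standard basis of $\R^3$ is $e_1,e_2,e_3$, and $\pi_v:=I_3-vv^\top$ for a unit vector $v$.

A symmetric matrix splits as $Z=Z_++Z_-$, where $Z_+\succeq0$ retains the positive eigenvalues and $Z_-\preceq0$ the negative ones. The distance from $Z$ to the positive semidefinite cone is $|Z_-|$. The function $\frac12|Z_-|^2$ is convex, and its gradient $Z_-$ is 1-Lipschitz.

\subsection{System equations and measurements}
The attitude $R(t)\in\SO(3)$ and the outputs satisfy
\begin{equation}\label{eq:system}
\dot R=R[\Omega]_\times,\qquad y_i=\langle C_i,R\rangle,\quad i=1,\dots,p,
\end{equation}
with $p\ge1$. The choice $C_i=b_ia_i^\top$ gives the scalar model $y_i=a_i^\top R^\top b_i$ of \cite{alnahhal,source}. The signals $\Omega(t)$ and $C_i(t)$ are known and measurable. Throughout, $\Omega$ is locally bounded and $\sum_i|C_i(t)|^2\le M^2$ for some $M>0$.

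Every solution of the kinematics has the form $XR(t)$ with $X\in\SO(3)$ constant. Its output is denoted by $y^X$.

\begin{definition}\label{def:obs}
Let $\mathcal X=\{X_1,\dots,X_m\}\subset\SO(3)$ with $X_1=I_3$. The motion is \emph{uniformly observable up to $\mathcal X$} if $y^{X_j}\equiv y$ for every $j$ and there are $\delta,\mu>0$ such that
\begin{equation}\label{eq:obs}
\int_t^{t+\delta}|y^X-y|^2\,ds\ \ge\ \mu\min_j|X-X_j|^2
\end{equation}
for all $t\ge0$ and $X\in\SO(3)$. If $m=1$, the motion is \emph{uniformly observable}.
\end{definition}

Condition \eqref{eq:obs} involves rotations only. By compactness, it holds whenever the integral dominates $|F(X)|^2$ for a fixed smooth map $F$ that vanishes exactly on $\mathcal X$ and has injective differential there.

\subsection{The quadratic lift}
Define
\[
x(R):=\frac12\begin{bmatrix}1\\ \vect R\end{bmatrix}\in\R^{10},\qquad \Phi(R):=x(R)x(R)^\top .
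\]
If $R'R^\top$ has rotation angle $\theta$, then $x(R)^\top x(R')=\cos^2(\theta/2)$. Hence $|\Phi(R)-\Phi(R')|^2=2-2\cos^4(\theta/2)$, and
\begin{equation}\label{eq:bilip}
\tfrac14|R-R'|^2\le|\Phi(R)-\Phi(R')|^2\le\tfrac12|R-R'|^2 .
\end{equation}
Let
\[
\mathcal H:=\operatorname{span}\Phi(\SO(3)),\qquad \mathcal A:=\{Z\in\mathcal H:\tr Z=1\}.
\]
Let $\Pi$ be the orthogonal projection of $\R^{10\times10}$ onto the traceless elements of $\mathcal H$.

Write $R$ in terms of a unit quaternion $q$, and replace the constant $1$ by $|q|^2$. The entries of the resulting vector $x(q)$ form a basis of the quadratic forms on $\R^4$. The formula
\begin{equation}\label{eq:functional}
L_E\big((c^\top x(q))(d^\top x(q))\big)=c^\top Ed,\qquad c,d\in\R^{10},
\end{equation}
therefore identifies the matrices $E\in\mathcal H$ with the linear functionals on quartic forms. Under this identification, $\Phi(R(q))$ is the evaluation $\ev_q$. Thus $\dim\mathcal H=35$ and $\dim\mathcal A=34$.

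\section{Main results}

This section introduces the observer, proves its convergence, and shows that the numbers 34 and five cannot be improved. Set
\[
c_i:=\begin{bmatrix}-y_i\\ \vect C_i\end{bmatrix},\qquad \Xi(\Omega):=\diag\big(0,-[\Omega]_\times\otimes I_3\big).
\]
For a gain $k>0$ and any $Z(t_0)\in\mathcal A$, the observer is
\begin{equation}\label{eq:filter}
\dot Z=\Xi(\Omega)Z-Z\Xi(\Omega)-k\Pi\Big(\sum_{i=1}^pZc_ic_i^\top+Z_-\Big).
\end{equation}
Its right-hand side is globally Lipschitz in $Z$. Evaluating it takes one $10\times10$ symmetric eigendecomposition and the constant linear map $\Pi$. No Riccati equation or semidefinite program is solved.

Define $\bar R$ by $\vect\bar R=4(Z_{2,1},\dots,Z_{10,1})^\top$. The attitude estimate $\hat R$ is a rotation nearest to $\bar R$, obtained by a singular value decomposition. It may jump while the error is large, but it always satisfies
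\begin{equation}\label{eq:readout}
|\hat R-R|\le2|\bar R-R|\le8|Z-\Phi(R)|.
\end{equation}

The correction in \eqref{eq:filter} is $-k$ times the gradient on $\mathcal A$ of the convex function
\[
J_t(Z):=\frac12\sum_i|Zc_i(t)|^2+\frac12|Z_-|^2 .
\]
For a rotation $R'$ one has $J_t(\Phi(R'))=\frac18\sum_i(\langle C_i,R'\rangle-y_i)^2$. The component of the correction tangent to $\Phi(\SO(3))$ is thus the usual gradient innovation \cite{lageman}. For one scalar with unit sensing vectors it is, up to the gain, the innovation of \cite{source}. Observer \eqref{eq:filter} keeps the normal component as well.

\subsection{Stability Analysis}
The orthogonal matrix $G(t):=\diag(1,R(t)^\top\otimes I_3)$ satisfies $\dot G=\Xi(\Omega)G$ and $x(XR)=Gx(X)$. Conjugation by $G$ preserves $\mathcal A$, and it commutes with $\Pi$ and with $Z\mapsto Z_-$. In the variables $\tilde Z:=G^\top ZG$ and $\tilde c_i:=G^\top c_i$,
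\begin{gather}
\dot{\tilde Z}=-k\Pi\Big(\sum_i\tilde Z\tilde c_i\tilde c_i^\top+\tilde Z_-\Big),\label{eq:error}\\
2\,\tilde c_i^\top x(X)=y_i^X-y_i .\label{eq:residual}
\end{gather}
In particular, $\mathcal A$ is invariant. Since \eqref{eq:error} is a convex gradient flow, two solutions driven by the same data never move apart.

The difficulty is that \eqref{eq:obs} constrains a three-dimensional set, whereas \eqref{eq:error} has 34 states. The first theorem shows that the additional states need no additional excitation.

\begin{theorem}[Observability survives convexification]\label{th:convex}
Fix distinct rotations $X_1,\dots,X_m$ with $1\le m\le5$, and constants $\mu,\bar W>0$. Let $\mathcal K:=\conv\{\Phi(X_j)\}$. There is $\gamma>0$ with the following property. If $W\succeq0$ satisfies $|W|\le\bar W$, $Wx(X_j)=0$ for all $j$, and
\begin{equation}\label{eq:growth}
x(X)^\top Wx(X)\ge\mu\min_j|X-X_j|^2\quad\forall X\in\SO(3),
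\end{equation}
then
\begin{equation}\label{eq:bound}
\tr(ZWZ)+|Z_-|^2\ge\gamma\dist(Z,\mathcal K)^2\quad\forall Z\in\mathcal A .
\end{equation}
\end{theorem}

The proof rests on the following lemma, which is proved in Appendix~\ref{app:algebra}.

\begin{lemma}[Quadrics with few real zeros]\label{lem:algebra}
Let $U$ be a linear space of quadratic forms on $\R^4$ whose common real projective zeros are exactly $\zeta_1,\dots,\zeta_m$, with $1\le m\le5$. Assume that at each $\zeta_j$ the gradients of the forms in $U$ span a three-dimensional space. Let $L$ be a linear functional on quartic forms such that
\begin{itemize}
\item[(a)] $L(gf)=0$ for every $g\in U$ and every quadratic form $f$;
\item[(b)] $L(f^2)\ge0$ for every quadratic form $f$ that vanishes at all the $\zeta_j$.
\end{itemize}
Then $L$ is a linear combination of $\ev_{\zeta_1},\dots,\ev_{\zeta_m}$. Moreover, the vectors $x(\zeta_j)$ are linearly independent.
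\end{lemma}

\noindent\emph{Proof of Theorem~\ref{th:convex}:}
The admissible matrices $W$ form a compact set, which we may assume is nonempty. For such a $W$, let
\[
U:=\{c^\top x(q):c\in\operatorname{Im}W\}.
\]
By \eqref{eq:growth}, the real zeros of $U$ are the quaternions $\zeta_j$ of the $X_j$. Suppose that all gradients at $\zeta_j$ annihilated a unit vector orthogonal to $\zeta_j$. At distance $s$ in that direction, the left side of \eqref{eq:growth} would be $O(s^4)$, while the right side has order $s^2$. Hence $U$ satisfies the assumptions of Lemma~\ref{lem:algebra}.

Let $P$ be the orthogonal projector onto $\{x(X_1),\dots,x(X_m)\}^\perp$. Let $\mathcal E$ be the orthogonal complement in $\mathcal H$ of the matrices $\Phi(X_j)$. Consider
\[
\psi(W,E):=\tr(EWE)+|(PEP)_-|^2,\qquad E\in\mathcal E .
\]
If $\psi(W,E)=0$, then $WE=0$ and $PEP\succeq0$. By \eqref{eq:functional}, these are conditions (a) and (b) for $L_E$. The lemma places $E$ in the span of the $\Phi(X_j)$, so $E=0$. The function $\psi$ is continuous, and positively homogeneous of degree two in $E$. Compactness gives $\psi(W,E)\ge\gamma_0|E|^2$ with $\gamma_0>0$ independent of $W$.

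Now write $Z\in\mathcal A$ as $Z=\sum_j\alpha_j\Phi(X_j)+E$ with $E\in\mathcal E$, and let $Q$ be the left side of \eqref{eq:bound}. One has $WZ=WE$ and $PZP=PEP$. Also $|(PZP)_-|\le|Z_-|$, because $PZ_+P\succeq0$. Therefore $\gamma_0|E|^2\le Q$.

By linear independence, there are vectors $f_j$ with $f_j^\top x(X_j)=1$ and $f_j^\top x(X_i)=0$ for $i\ne j$. Then
\begin{gather*}
\alpha_j=f_j^\top(Z-E)f_j\ge-|f_j|^2\big(|Z_-|+|E|\big),\\
\sum_j\alpha_j=1-\tr E .
\end{gather*}
So $\alpha$ lies within $O(\sqrt Q)$ of the probability simplex. Together with $|E|=O(\sqrt Q)$, this proves \eqref{eq:bound}. \hfill$\blacksquare$

\begin{theorem}[Global convergence and robustness]\label{th:filter}
Assume that the motion is uniformly observable up to a set $\mathcal X$ of at most five rotations, and let $k>0$. Run \eqref{eq:filter} with the signals $\Omega+w$ and $y+n$, where $\varepsilon:=|w|+|n|$ is bounded by an arbitrary constant $\bar\varepsilon$. Let
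\[
d(t):=\dist\big(Z(t),\conv\{\Phi(X_jR(t))\}\big).
\]
There are $\kappa,\lambda>0$, depending only on $k,\delta,\mu,M,\mathcal X,\bar\varepsilon$, such that
\begin{equation}\label{eq:iss}
d(t)^2\le\kappa e^{-\lambda(t-t_0)}d(t_0)^2+\kappa\!\int_{t_0}^t\!e^{-\lambda(t-s)}\varepsilon(s)^2ds
\end{equation}
for all $t\ge t_0\ge0$ and $Z(t_0)\in\mathcal A$.

If $\varepsilon\equiv0$, then each distance $|Z-\Phi(X_jR)|$ is nonincreasing. In that case there are constants $\alpha_j\ge0$ with sum one such that $Z-\sum_j\alpha_j\Phi(X_jR)\to0$ exponentially.
\end{theorem}

\begin{proof}
We use the variables of \eqref{eq:error} and omit the tildes. The symbol $\lesssim$ hides constants that depend only on the listed quantities. Let $\hat c_i$ be $c_i$ with $n_i$ subtracted from its first entry, and let $B:=G^\top\Xi(w)G$, which is skew-symmetric. Then
\[
\dot Z=BZ-ZB-k\Pi\Big(\sum_iZ\hat c_i\hat c_i^\top+Z_-\Big).
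\]
Put $Q:=\sum_i|Z\hat c_i|^2+|Z_-|^2$. Since $|Z_+|\le\tr Z_+=1-\tr Z_-$, one has $|Z|\lesssim1+|Z_-|$. As $\varepsilon$ and $\sum_i|\hat c_i|^2$ are bounded, it follows that
\begin{equation}\label{eq:speed}
|\dot Z|^2+\sum_i|Zc_i|^2\lesssim Q+\varepsilon^2 .
\end{equation}

Every $Y\in\mathcal K$ satisfies $Y\succeq0$, $|Y|\le1$ and, by \eqref{eq:residual}, $Yc_i=0$. Hence $\langle Z_-,Z-Y\rangle\ge|Z_-|^2$ and $\sum_i|Y\hat c_i|^2\le|n|^2$. Moreover, $\Pi(Z-Y)=Z-Y$, and $\langle BE-EB,E\rangle=0$ for symmetric $E$. These facts give, for a constant $\kappa_0$,
\begin{equation}\label{eq:lyap}
\frac{d}{dt}|Z-Y|^2\le-kQ+k\varepsilon^2+\kappa_0\varepsilon|Z-Y| .
\end{equation}

We now use a window argument familiar from adaptive identification \cite{anderson}. Let $I_Q$ and $I_\varepsilon$ be the integrals of $Q$ and $\varepsilon^2$ over $[t,t+\delta]$. By \eqref{eq:speed}, $|Z(s)-Z(t)|^2\lesssim I_Q+I_\varepsilon$ on this window. By \eqref{eq:obs} and \eqref{eq:residual}, the matrix $W:=\int_t^{t+\delta}\sum_ic_ic_i^\top ds$ satisfies the assumptions of Theorem~\ref{th:convex} with constants $\mu/4$ and $\bar W=4\delta M^2$. Therefore
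\begin{align}
d(t)^2&\lesssim\int_t^{t+\delta}\Big(\sum_i|Z(t)c_i(s)|^2+|Z(t)_-|^2\Big)ds\nonumber\\
&\lesssim I_Q+I_\varepsilon .\label{eq:window}
\end{align}
The second step replaces $Z(t)$ by $Z(s)$ and uses \eqref{eq:speed}.

Take $Y\in\mathcal K$ nearest to $Z(t)$. Then $|Z(s)-Y|^2\lesssim I_Q+I_\varepsilon$ on the window. Integrating \eqref{eq:lyap}, and applying Young's inequality and then \eqref{eq:window}, gives
\begin{align*}
d(t+\delta)^2&\le d(t)^2-\tfrac k2I_Q+\kappa_1I_\varepsilon\\
&\le(1-\rho)\,d(t)^2+\kappa_2I_\varepsilon
\end{align*}
for constants $\kappa_1,\kappa_2>0$ and $\rho\in(0,1)$. Within a window, \eqref{eq:lyap} and Gr\"onwall's inequality give $d(s)^2\lesssim d(t)^2+\int_t^s\varepsilon^2$. Iteration proves \eqref{eq:iss}.

If $\varepsilon\equiv0$, then by \eqref{eq:lyap} the distance to every $Y\in\mathcal K$ is nonincreasing. Hence $|Z(s)-Z(t)|\le2d(t)$ for $s\ge t$, and $Z$ converges exponentially to a point of $\mathcal K$.
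\end{proof}

To compare \eqref{eq:filter} with other designs, call an \emph{estimator} any causal rule that produces $\hat R(t)$ from a starting time $t_0$, a guess $R_0\in\SO(3)$ and the data received since $t_0$. It is \emph{consistent} if, for every $X$, the guess $XR(t_0)$ and the output $y^X$ produce $\hat R\equiv XR$. Its memory and computation are unrestricted.

\begin{theorem}[Necessary and sufficient condition]\label{th:iff}
For system \eqref{eq:system} and any $k>0$, the following are equivalent.
\begin{itemize}
\item[(i)] The motion is uniformly observable.
\item[(ii)] With exact data, $\Phi(I_3)$ is a uniformly globally exponentially stable equilibrium of \eqref{eq:error} on $\mathcal A$.
\item[(iii)] There is a consistent estimator with the following property. For every bound on the output noise $n$, there are $\kappa,\lambda>0$ such that, for all $R_0$ and $t\ge t_0\ge0$,
\[
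\begin{split}
|\hat R(t)-R(t)|^2\le{}&\kappa e^{-\lambda(t-t_0)}|R_0-R(t_0)|^2\\
&+\kappa\int_{t_0}^t|n|^2ds .
\end{split}
\]
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Theorem~\ref{th:filter} with $m=1$ gives (ii). With $Z(t_0)=\Phi(R_0)$, \eqref{eq:bilip} and \eqref{eq:readout}, it also gives (iii).

Assume (ii), and choose $\delta$ so that every error is halved within time $\delta$. Start \eqref{eq:error} at time $t$ from $Y:=\Phi(X)$. By \eqref{eq:residual}, the gradient of the cost at $Y$ has norm at most $M|y^X-y|$. Monotonicity of a convex gradient gives
\[
\frac{d}{ds}|\tilde Z-Y|^2\le2kM|y^X-y|\,|\tilde Z-Y| .
\]
Consequently,
\[
\tfrac12|Y-\Phi(I_3)|\le|\tilde Z(t+\delta)-Y|\le kM\!\int_t^{t+\delta}\!|y^X-y|\,ds .
\]
The Cauchy--Schwarz inequality and \eqref{eq:bilip} yield (i).

Assume (iii), with noise bound $2\sqrt2M$. Take $R_0=XR(t_0)$ and $n=y^X-y$. Consistency gives $|\hat R-R|\equiv|X-I_3|$. Choosing $\delta>0$ with $\kappa e^{-\lambda\delta}\le1/2$ yields (i) with $\mu=1/(2\kappa)$.
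\end{proof}

\begin{remark}
Uniform observability of the linear system in $\R^9$, as required in \cite{alnahhal}, implies (i). So do the assumptions of \cite[Theorem~1]{source}. There $\sum_ib_ib_i^\top\succeq\mu_SI_3$, and the common body directions form a matrix $\Lambda$. If $X$ has axis $u$, then
\[
|y^X-y|^2\ge\frac{\mu_S}{2}|X-I_3|^2\tr\big(\pi_uR\Lambda\Lambda^\top R^\top\big),
\]
and persistent excitation of $R\Lambda$ gives \eqref{eq:obs}. Condition (i) is strictly weaker than both. Appendix~\ref{app:minimal} gives a uniformly observable motion with a single output $y\equiv0$, for which all multiples of $R$ in $\R^9$ produce the same data.
\end{remark}

\begin{example}[Four inertial-sensor channels at rest]
Let $b_1,b_2$ be non-collinear gravity and magnetic directions, and let $R$ be constant. Put $u=R^\top b_1$ and $v=R^\top b_2$. Suppose that only $u_2,u_3,v_1,v_2$ are measured, as in the four-channel configuration of \cite{bias}. Assume that $u_1v_1$, $u_3v_3$ and their sum are nonzero.

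The known norms determine $u_1$ and $v_3$ up to sign, and $u^\top v=b_1^\top b_2$ fixes both signs. The differential of the output is injective because $u_1v_3\ne0$. The motion is thus uniformly observable, and \eqref{eq:filter} converges globally and exponentially although the body does not move. The Gramian in $\R^9$ has rank only four.
\end{example}

\begin{example}[Two GNSS Doppler measurements]
Let $y_i=b_i^\top v$ for $i=1,2$, where $v=Ra$ is the inertial velocity. Let $b_1,b_2$ be constant and non-collinear, with unit normal $\nu$. Then $|y^X-y|$ is comparable to $|\pi_\nu(X-I_3)v|$. Since $|\pi_\nu(X-I_3)|^2\ge\frac12|X-I_3|^2$, the motion is uniformly observable whenever $\int_t^{t+\delta}vv^\top ds$ is uniformly positive definite. No alignment condition is needed.

Suppose instead that $v$ stays in a plane with unit normal $\eta\ne\pm\nu$, and that the integral is uniformly positive definite on that plane. Put $F(X):=\pi_\nu(X-I_3)\pi_\eta$. If $F(X)=0$, then $(\nu^\top Xu)^2=(\nu^\top u)^2$ for all $u\perp\eta$. Hence $X$ is either $I_3$ or
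\[
X_2:=(I_3-2\nu\nu^\top)(I_3-2\eta\eta^\top).
\]
The differential $\omega\mapsto\pi_\nu[\omega]_\times\pi_\eta$ at $I_3$ is injective. The same holds at $X_2$, because $F$ is invariant under $X\mapsto(I_3-2\nu\nu^\top)X(I_3-2\eta\eta^\top)$. Theorem~\ref{th:filter} therefore applies with $m=2$.

In \cite[Example~2]{source}, $\nu=e_2$ and $\eta=e_3$, so $X_2$ is a half-turn. No estimator can tell $R$ from $X_2R$ in that example. Start \eqref{eq:filter} at $\diag(\frac14,\frac1{12}I_9)$. This is the Haar mean of $\Phi$, and its squared distance to every lifted attitude is $7/8$. Monotonicity gives $2\alpha_j^2\le7/8$ for $j=1,2$, so both limiting weights exceed $1/3$. The observer recovers both candidates: they are the only rotations $R'$ with $x(R')$ in the range of $\alpha_1\Phi(R)+\alpha_2\Phi(X_2R)$.
\end{example}

\subsection{Sharpness}
An \emph{isotropic lift} is a continuous injection $\varphi:\SO(3)\to\R^N$ such that $|\varphi(R)-\varphi(R')|$ depends only on the rotation angle of $R'R^\top$. Consider an observer
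\[
\dot z=F(t,z,\Omega,a,b,y),\qquad z\in\R^N,
\]
for one scalar output $y=a^\top R^\top b$. It is \emph{monotone} if $|z-\varphi(R)|$ is nonincreasing along its solutions, for every motion and on every time interval with exact data.

For $\varphi(R)=\vect R$, monotonicity means that the trace potential used in \cite{source} does not increase. Observer \eqref{eq:filter} is monotone with $\varphi=\Phi$ and $N=34$, because $\Phi(R(t))$ is one of its solutions.

\begin{theorem}[Minimal dimension]\label{th:minimal}
Let $\varphi$ be an isotropic lift with $N\le33$. There are smooth periodic $a(t),b(t)$ for which the motion $R\equiv I_3$ is uniformly observable, but no monotone observer converges to $\varphi(I_3)$ from any initial state $\varphi(R_0)$ with $R_0\ne I_3$.
\end{theorem}

The proof is given in Appendix~\ref{app:minimal}. The bound on the number of candidates is also sharp, as shown in Appendix~\ref{app:six}.

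\begin{lemma}[Six candidates]\label{lem:six}
Let $\Omega=0$, and consider the three scalar measurements
\[
e_1^\top Re_1=0,\quad e_2^\top Re_2=0,\quad(e_2+e_3)^\top R(e_1+e_3)=1 .
\]
Exactly six attitudes satisfy them, and the motion is uniformly observable up to these candidates. Observer \eqref{eq:filter} has an equilibrium outside the convex hull of their lifts.
\end{lemma}

\section{Conclusion}
A uniformly observable attitude estimation problem with bounded scalar sensors and known angular velocity has an exact convex formulation in dimension 34. Its constant-gain gradient flow converges globally and exponentially whenever any consistent estimator achieves uniform exponential convergence with finite noise gain. Under uniform observability up to at most five candidates, the same filter converges to a convex combination of their lifts. No monotone observer on a smaller isotropic lift converges on all uniformly observable motions.

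The rate constant comes from a compactness argument and is not explicit, and no numerical comparison is reported here. A gyroscope bias is covered by \eqref{eq:iss} as a disturbance but is not estimated. In the ambiguous case the limiting weights depend on the initial state, and some of them may vanish.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:algebra}}\label{app:algebra}
Let $V\subset\mathbb{CP}^3$ be the complex zero set of $U$. By the gradient assumption and the inverse function theorem, each $\zeta_j$ is isolated in $V$. Components of $V$ of positive dimension therefore have no real points.

\emph{Case 1: $V$ is finite.}
Three generic elements $g_1,g_2,g_3\in U$ have finitely many common complex zeros and independent gradients at every $\zeta_j$. Choose a real linear form $h$ that vanishes at none of these zeros, and scale $\zeta_j$ so that $h(\zeta_j)=1$. Put
\[
\mathsf A:=\R[q]/(g_1,g_2,g_3,h-1).
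\]
Let $\mathsf A_d$ be the image in $\mathsf A$ of the forms of degree $d$, so that $\mathsf A_{d-1}\subset\mathsf A_d$.

We use the standard facts on complete intersections that underlie the Cayley--Bacharach theorem; see \cite[Theorem~CB8]{egh} and \cite[Theorem~2.5]{blekherman}. The sequence $g_1,g_2,g_3,h$ is regular. The graded pieces of $\R[q]/(g_1,g_2,g_3,h)$ have dimensions $1,3,3,1$. Multiplication pairs the pieces of degrees $d$ and $3-d$ perfectly.

Since $h$ is not a zero divisor modulo $(g_1,g_2,g_3)$, the space $\mathsf A_d$ is the space of forms of degree $d$ modulo that ideal. The graded pieces above are the quotients $\mathsf A_d/\mathsf A_{d-1}$. Thus
\begin{equation}\label{eq:dims}
\dim\mathsf A=8,\qquad\dim\mathsf A_2=7,\qquad\mathsf A_4=\mathsf A .
\end{equation}
Apply the perfect pairing to the leading term of a nonzero $f\in\mathsf A$. It shows that some multiple of $f$ lies outside the hyperplane $\mathsf A_2$. Hence
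\begin{equation}\label{eq:cb}
\mathsf A_2+\mathsf J=\mathsf A\quad\text{for every nonzero ideal }\mathsf J\subset\mathsf A .
\end{equation}

Each $\zeta_j$ is a simple zero of $g_1,g_2,g_3$. So $\mathsf A$ is a product of algebras,
\[
\mathsf A=\R\iota_1\oplus\dots\oplus\R\iota_m\oplus\mathsf A',\qquad\dim\mathsf A'=8-m,
\]
where the $\iota_j$ are idempotents with $f\iota_j=f(\zeta_j)\iota_j$. By \eqref{eq:cb} with $\mathsf J=\mathsf A'$, quadratic forms take arbitrary values at the $\zeta_j$. This proves that the $x(\zeta_j)$ are independent.

By (a), $L$ descends to $\mathsf A_4=\mathsf A$. Subtracting $\sum_jL(\iota_j)\ev_{\zeta_j}$ preserves (a) and (b). We may therefore assume that $L(\iota_j)=0$ for all $j$, and must show that $L=0$.

Equation \eqref{eq:cb} gives $\mathsf A=\mathsf A_2+\R\iota_1$, and $g\iota_1=0$ for $g\in U$. So (a) extends to $L(g\mathsf A)=0$. The image of $U$ thus lies in the ideal
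\[
\mathsf J:=\{f\in\mathsf A':L(f\mathsf A')=0\}.
\]

Suppose that $L\ne0$. Then $\mathsf B:=\mathsf A'/\mathsf J$ is nonzero, and $f\mapsto L(f^2)$ is a nondegenerate quadratic form on $\mathsf B$. An algebra homomorphism $\mathsf B\to\R$ would be evaluation at a real zero of $U$ other than the $\zeta_j$, so there is none. All residue fields of $\mathsf B$ are therefore $\mathbb C$. Lifting through the nilradical by Hensel's lemma gives $\mathrm i\in\mathsf B$ with $\mathrm i^2=-1$. Multiplication by $\mathrm i$ reverses the sign of the quadratic form. Its signature is thus $(r,r)$, where $2r=\dim\mathsf B$ and $r\ge1$.

By (b), the form is nonnegative on the image of $\mathsf A_2\cap\mathsf A'$, which is a hyperplane of $\mathsf A'$. If $\mathsf J\ne0$, then by \eqref{eq:cb} this image is all of $\mathsf B$, which contradicts $r\ge1$. If $\mathsf J=0$, then $2r=8-m\ge3$, so $r\ge2$. A negative definite plane then meets the hyperplane in a nonzero vector, which is again a contradiction. Hence $L=0$.

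\emph{Case 2: $V$ is infinite.}
The forms in $U$ have no common factor. Indeed, their greatest common divisor can be taken real. A linear factor would give a plane of real zeros, and a quadratic factor would contradict $\dim U\ge3$. Hence $V$ has dimension one. Let $\Gamma$ be the union of its curves.

Two coprime forms in $U$ cut out a curve of degree at most four. This curve contains $\Gamma$ and a further component through $\zeta_1$, so $\deg\Gamma\le3$. A generic real plane meets $\Gamma$ in $\deg\Gamma$ points, which come in conjugate pairs. Thus $\deg\Gamma=2$. Since $\Gamma$ has no real point, it is either a pair of disjoint conjugate lines or a conic in a real plane.

In the first case, $\zeta_1=z+\bar z$ for a vector $z$ representing a point of one of the lines. Every $g\in U$ vanishes at three points of the line through $z$ and $\bar z$, and hence on that whole line. This contradicts the isolation of $\zeta_1$.

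In the second case, choose real coordinates $(h,u)\in\R\times\R^3$ with $\Gamma=\{h=0,\ u^\top u=0\}$. Every form in $U$ restricts to a multiple of $u^\top u$ on the plane $h=0$, and not all these multiples vanish. So $h(\zeta_1)\ne0$. After translating $u$ by a multiple of $h$, we may take $\zeta_1=(1,0)$. The forms in $U$ are then $\alpha u^\top u+h\beta^\top u$. The vectors $\beta$ fill $\R^3$, and $\alpha$ is not always zero. After rotating $u$ and rescaling $h$, the space $U$ contains
\[
hu_1,\qquad hu_2,\qquad g:=u^\top u-hu_3 .
\]
Their real zeros are $\zeta_1$ and $\zeta':=(1,e_3)$. Hence $m\le2$, and the independence claim is immediate.

For $i\in\{1,2\}$ and $j\in\{1,2,3\}$, the form $u_iu_j$ vanishes at both points. Condition (a) gives
\[
0=L(u_i^2g)+L(hu_i\cdot u_iu_3)=\sum_{j=1}^3L\big((u_iu_j)^2\big).
\]
By (b), each term is zero. By the Cauchy--Schwarz inequality, $L$ vanishes on all products of two such forms. It vanishes on multiples of $hu_i$ by (a). It therefore also vanishes on
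\[
u_iu_3^3=u_iu_3\,(g+hu_3-u_1^2-u_2^2).
\]
These cases cover every quartic monomial divisible by $u_1$ or $u_2$.

So $L$ is a functional on binary quartics in $(h,u_3)$. By (a), it annihilates the multiples of $u_3(u_3-h)$. It follows that $L=\omega\ev_{\zeta_1}+\omega'\ev_{\zeta'}$ for some $\omega,\omega'\in\R$. If $\zeta'$ is not a zero of $U$, choose $g'\in U$ with $g'(\zeta')\ne0$. Then $0=L(g'^2)=\omega'g'(\zeta')^2$, so $\omega'=0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:minimal}}\label{app:minimal}
Translate $\R^N$ so that $\varphi$ has Haar mean zero. Averaging $|\varphi(R)-\varphi(R')|^2$ over $R'$ shows that $|\varphi(R)|$ is a constant $r>0$. Hence
\[
\varphi(R)^\top\varphi(R')=f(R'R^\top)
\]
for a nonzero continuous class function $f$ of mean zero.

Let $D_\ell$ be the irreducible representation of $\SO(3)$ of dimension $2\ell+1$. Convolution with $f$ has rank at most $N$. By the Peter--Weyl theorem, each character $\tr D_\ell$ that occurs in $f$ contributes $(2\ell+1)^2$ to this rank. Since $9+25>33$ and $49>33$, the function $f$ is a multiple of a single character, with $\ell=1$ or $\ell=2$.

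Put $y_0=0$ if $\ell=1$, and $y_0=1/\sqrt3$ if $\ell=2$. Let $a,b$ be unit vectors with $a^\top b=y_0$. All the rotations
\[
R_{\alpha,\beta}:=\exp(\beta[b]_\times)\exp(\alpha[a]_\times),\qquad\alpha,\beta\in[0,2\pi],
\]
give the output $y_0$.

The mean of $D_\ell(R_{\alpha,\beta})$ over $(\alpha,\beta)$ is $P_bP_a$, where $P_a$ projects onto the line fixed by rotations about $a$. This line is spanned by $a$ for $\ell=1$, and by $aa^\top-I_3/3$ for $\ell=2$. The inner product of the generators for $a$ and $b$ is $y_0$ in the first case and $y_0^2-1/3$ in the second. It vanishes by the choice of $y_0$, so $P_bP_a=0$. The mean of $\varphi(R_{\alpha,\beta})$ is thus orthogonal to every $\varphi(R)$, and is therefore zero. Consequently,
\begin{equation}\label{eq:mean}
\operatorname*{mean}_{\alpha,\beta}\,|z-\varphi(R_{\alpha,\beta})|^2=|z|^2+r^2\quad\forall z\in\R^N .
\end{equation}

We now construct the signal. The span of the matrices $ba^\top$ over all such pairs is invariant under conjugation by rotations. Its elements include matrices with nonzero skew-symmetric and traceless symmetric parts. The scalar, skew-symmetric and traceless symmetric matrices are inequivalent irreducible representations. The span therefore contains every traceless matrix.

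Choose finitely many pairs with the same span. Cycle through them on unit time intervals, multiplying $a$ and $b$ on each interval by a smooth bump function. For $X\in\SO(3)$, the traceless part of $X-I_3$ has squared norm at least $|X-I_3|^2/3$. Hence the motion $R\equiv I_3$ is uniformly observable.

On each interval, every constant attitude $R_{\alpha,\beta}$ of the active pair produces the same data as $I_3$. For a monotone observer, all the distances in \eqref{eq:mean} are nonincreasing on that interval. Thus $|z|$ is nonincreasing for all time.

Suppose that $z(0)=\varphi(R_0)$ and $z\to\varphi(I_3)$. Then $|z|\equiv r$. On each interval, the decrements of the squared distances are nonnegative, continuous in $(\alpha,\beta)$, and of mean zero. They therefore all vanish. Taking $\alpha=\beta=0$ shows that $|z-\varphi(I_3)|$ is constant, so $R_0=I_3$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:six}}\label{app:six}
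In quaternion coordinates, the first two equations are equivalent to $q_0^2=q_3^2$ and $q_1^2=q_2^2$. Thus $q=(s,t,\sigma t,\tau s)$ with $\sigma,\tau\in\{\pm1\}$. The third equation becomes
\[
\tau s^2+(1+\sigma)(\tau-1)st+(\sigma-2)t^2=0 .
\]
Up to sign, the four choices of $(\sigma,\tau)$ give the forms
\[
s^2-t^2,\quad s^2-3t^2,\quad s^2+4st+t^2,\quad s^2+3t^2 .
\]
There are eight distinct projective solutions: six real ones, $\zeta_1,\dots,\zeta_6$, and a conjugate pair $z,\bar z$. By B\'ezout's theorem all are simple. This proves the observability claim.

The three quadrics form a complete intersection, so \eqref{eq:dims} and \eqref{eq:cb} apply. By \eqref{eq:dims}, the eight evaluations are independent on quartics. By \eqref{eq:cb}, the six vectors $x(\zeta_j)$ are independent. They span a hyperplane of the seven-dimensional space $\{c_1,c_2,c_3\}^\perp$.

Write $x(z)=u+\mathrm iv$, where $u$ and $v$ lie in this seven-dimensional space. Multiply $z$ by a nonzero complex number so that $v$ lies in the hyperplane. For large $T$, the matrix
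\[
uu^\top-vv^\top+T\sum_{j=1}^6x(\zeta_j)x(\zeta_j)^\top
\]
is positive semidefinite and annihilates every $c_i$. It represents the functional $\operatorname{Re}\ev_z+T\sum_j\ev_{\zeta_j}$. It therefore belongs to $\mathcal H$ but not to the span of the six lifts. Dividing it by its trace gives the required equilibrium. \hfill$\blacksquare$

\end{document}
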